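# The Stability Cost of Piecewise Toeplitz Sensing for Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines limits on the recovery of real $n_1\times n_2$ matrices of rank $r$, with $n_1\le n_2$, from $M$ piecewise Toeplitz measurements. Let $\rho=M/(n_1n_2)<1$. We prove that the null space of every such operator contains a nonzero matrix whose relative nuclear norm distance to rank $r$ is at most $Ce^{-cr(1/\rho-1)}$. For $r\le n_1/28$, this bound and a matching construction show that the least sampling rate at which nuclear norm minimization can recover all matrices of rank at most $r$ is $1-\Theta(1/r)$. We also find the exact exponent of the best condition number on these matrices. If $rn_2\ll M\ll n_1n_2$ and $r/\rho\gg\log n_2$, that condition number is $\exp\big((\pi/2+o(1))\,r/\rho\big)$, and Gaussian Toeplitz blocks attain it.

## I. Introduction

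In rank minimization, a matrix $X\in\mathbb R^{n_1\times n_2}$ of rank at most $r$ is reconstructed from $M$ linear measurements. A Gaussian operator with $M=\mathcal O(r(n_1+n_2))$ has the rank restricted isometry property, so nuclear norm minimization recovers every such matrix stably [2], [3]. Storing this operator takes $Mn_1n_2$ numbers.

To save memory, Li, Rojas, Chatterjee and Hjalmarsson [1] introduced the piecewise Toeplitz operators
$$
y=\mathcal A(X)=\big[\,A[1]\ \cdots\ A[n_2]\,\big]\,\mathrm{vec}(X), \tag{1}
$$
in which every block $A[j]$ is an $M\times n_1$ Toeplitz matrix. Their theorem concerns random blocks, $n_2=n_1^2$, small rank, and a fixed $X$ from a statistical model. It states that on the order of $r^2(n_1+n_2)\log(n_1n_2)$ measurements determine $X$, and they regard the extra factor $r$ as the price of the structure.

We ask how far this result can be improved toward the uniform and stable guarantees of Gaussian operators. Throughout, $1\le r\le n_1\le n_2$ and
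$$
\rho=\frac{M}{n_1n_2},\qquad w=\frac{rn_2}{M},\qquad \Lambda=\frac r\rho=n_1w .
$$
There are three results, and their lower bounds hold for every choice of the Toeplitz entries.

1. If $\rho<1$, the null space contains a nonzero matrix within relative nuclear norm distance $Ce^{-cr(1/\rho-1)}$ of rank $r$ (Theorem 1).
2. For $r\le n_1/28$, the largest fraction of the $n_1n_2$ measurements that uniform nuclear norm recovery can save is $\Theta(1/r)$ (Theorem 2). Even rank one needs $M\ge cn_1n_2$.
3. If $w\to0$, $\rho\to0$ and $\Lambda/\log n_2\to\infty$, the best condition number on rank $r$ is $e^{(\pi/2+o(1))\Lambda}$. Theorem 3 also gives the exponent for fixed $w<1$ when $n_1\ll n_2$.

Section II rewrites (1) in terms of polynomials and filters. Section III proves the results, Section IV gives examples, and Section V concludes. The Appendix contains the hypotheses and the quoted results (R1)–(R5).

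### A. Relations to Previous Works

Operators with circulant blocks arise in blind deconvolution [4] and compressive multiplexing [5]. In our notation, Ahmed and Romberg [5] recover a fixed matrix from $\mathcal O(r(\mu^2n_2+n_1)\log^3(n_1n_2))$ measurements, where the spectral coherence $\mu^2$ can be as large as $n_1/r$. That is a sufficient condition for one random ensemble. Identifiability at nearly optimal sample sizes is known for generic blind deconvolution [6].

The closest negative result is due to Krahmer and Stöger [7]. For a specially chosen filter subspace, they prove an instability of order $\rho^{-1/2}$ for the nuclear norm program, even at incoherent matrices. Our bounds concern worst-case matrices, so they do not settle the question in [7] about incoherent short filters. They are exponential, however, and cover all ranks and all operators (1).

Our use of narrowband filters comes from the study of Fourier submatrices. Moitra [8] used powers of the Fejér kernel as trial vectors, and Barnett [9] obtained a lower bound with the constant $\pi/2$. The function $\Phi$ below is the rate in Slepian's prolate asymptotics [10]. These works treat one explicit matrix. Here the lower bound must hold for all operators, and the upper bound must hold on a nonlinear set. The latter relies on the sharp Remez inequality of Tikhonov and Yuditskii [11].

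The polynomial description of Toeplitz kernels is classical [12], as are null space criteria for recovery [13], [14]. The random stacking in Theorem 2 follows the idea of randomizing maps [15].

## II. Piecewise Toeplitz Sensing as Filtering

### A. Problem Formulation

We identify a matrix with rows $x_0,\dots,x_{n_1-1}\in\mathbb R^{n_2}$ with the polynomial $X(z)=\sum_t x_tz^t$. Let $\mathcal P_m$ be the space of those of degree less than $m$, with the Frobenius norm. We write $a\cdot b=\sum_j a_jb_j$, without conjugation.

Put $N=M+n_1-1$. The operators (1) are exactly the maps
$$
y_j=\sum_{t=0}^{n_1-1}g_{j-t}\cdot x_t,\qquad n_1-1\le j\le N-1, \tag{2}
$$
with $g_0,\dots,g_{N-1}\in\mathbb R^{n_2}$. We call $G(z)=\sum_s g_sz^s$ the *generator*. Reading $j-t$ modulo $N$ defines unobserved values $y_0,\dots,y_{n_1-2}$ as well. With $\theta_\ell=2\pi\ell/N$ and $\zeta_\ell=e^{\mathrm i\theta_\ell}$,
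$$
G(\zeta_\ell)\cdot X(\zeta_\ell)=\sum_{j=0}^{N-1}y_j\zeta_\ell^{\,j}. \tag{3}
$$

**Definition 1 (Tail and Condition Number).** Let $\mathcal S_r$ be the set of matrices of rank at most $r$ with $\|X\|_F=1$. Set
$$
\mathrm{tail}_r(Z)=\sum_{i>r}\sigma_i(Z),\qquad
\kappa_r(\mathcal A)=\frac{\max_{X\in\mathcal S_r}\|\mathcal A(X)\|}{\min_{X\in\mathcal S_r}\|\mathcal A(X)\|},
$$
with $\kappa_r=\infty$ if the denominator is zero.

The tail is the distance from $Z$ to the matrices of rank at most $r$ in the nuclear norm $\|\cdot\|_*$. Noise of relative size $1/\kappa_r$ can make some $X\in\mathcal S_r$ indistinguishable from $-X$, for any decoder.

### B. Narrowband Matrices

**Proposition 1 (Filtering the Null Space).** For $1\le m\le n_1$, let
$$
K_m=\{P\in\mathcal P_m:\ \mathcal A(z^sP)=0\text{ for }0\le s\le n_1-m\}.
$$
Then $K_m\subset\ker\mathcal A$, and its codimension in $\mathcal P_m$ is at most $M+n_1-m\le N$. If $u$ is a real scalar polynomial of degree at most $q\le n_1-m$, then $uK_m\subset K_{m+q}$.

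*Proof.* By (2), measurement $j$ of $z^sP$ is a functional of $P$ that depends only on $j-s$. This difference takes $M+n_1-m$ values. Both inclusions follow from the definition and linearity. ∎

**Proposition 2 (Narrowband Subspace).** Let $m\le n_1$, and let $\Omega$ be a set of at least $r$ of the $m$th roots of unity, closed under conjugation. There is a subspace $\mathcal U\subset\mathcal P_m$ of dimension $rn_2$ with the following property. For all $P\in\mathcal U$ and all real scalar polynomials $u$ of degree at most $n_1-m$,
$$
\operatorname{rank}(uP)\le r,\qquad
\|uP\|_F\ge\lceil n_1/m\rceil^{-1/2}\min_{\Omega}|u|\;\|P\|_F .
$$

*Proof.* The real polynomials of degree less than $m$ that vanish at the $m$th roots outside $\Omega$ form a space of dimension $|\Omega|$. Choose an $r$-dimensional subspace $V$, and let $\mathcal U$ consist of the matrices with all columns in $V$. The columns of $uP$ lie in $uV$, which bounds the rank.

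Let $R$ be the remainder of $uP$ modulo $z^m-1$. Parseval's identity on the $m$th roots gives $\|R\|_F\ge\min_\Omega|u|\,\|P\|_F$. Each row of $R$ sums at most $\lceil n_1/m\rceil$ rows of $uP$, so $\|R\|_F^2\le\lceil n_1/m\rceil\|uP\|_F^2$. ∎

We use two classical filters. For an angle, $|\theta|$ denotes the distance to $2\pi\mathbb Z$.

*Fejér filters.* For an integer $h\ge1$, let $\phi(\theta)=|h^{-1}\sum_{t=0}^{h-1}e^{\mathrm it\theta}|^2$. It has mean $1/h$, and
$$
\phi(\theta)\le\min\Big\{1,\frac{\pi^2}{h^2|\theta|^2}\Big\},\qquad
\phi(\theta)\ge\frac25\quad\text{for }|\theta|\le\frac\pi h. \tag{4}
$$
Put $\psi_\omega(\theta)=\phi(\theta-\omega)+\phi(\theta+\omega)$. The formula $u_\omega(e^{\mathrm i\theta})=e^{\mathrm ih\theta}\psi_\omega(\theta)$ defines a real polynomial of degree less than $2h$. Since $\psi_\omega^2\le2\psi_\omega$, the mean of $\psi_\omega(\theta)^2$ over either variable is at most $4/h$.

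*Dolph–Chebyshev filters.* Let $T_d$ be the Chebyshev polynomial and $0<\alpha<\pi$. The formula
$$
v_{d,\alpha}(e^{\mathrm i\theta})=e^{\mathrm id\theta/2}\,T_d\!\left(\frac{\cos(\theta/2)}{\cos(\alpha/2)}\right)
$$
defines a real polynomial of degree $d$, of modulus at most $1$ for $|\theta|\ge\alpha$. Its maximum modulus on the circle is $v_{d,\alpha}(1)=\cosh(d\,\Phi(\alpha/\pi))$, where
$$
\Phi(x)=\operatorname{arccosh}\sec\frac{\pi x}2=\log\tan\frac{\pi(1+x)}4=\int_0^{\pi x/2}\sec t\,dt\ \ge\ \frac{\pi x}2 . \tag{5}
$$

## III. Main Results and Proofs

The first proposition is needed only for Theorem 3. It says that a family with $D$ real parameters cannot nearly cancel many more than $D/2$ complex Fourier samples of a random generator. *Condition 1*, given in the Appendix, asks for independent entries with bounded densities and second moments.

**Proposition 3 (Few Cancellations).** Assume Condition 1, $n_2\le N$, and $N$ larger than a constant depending on the density bound $\nu$. For $0<\delta<1$ and an integer $J\ge1$, put
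$$
D=rn_2+2(r+1)J,\qquad k=\lceil(1+\delta)D/2\rceil,\qquad \tau=N^{-18/\delta}.
$$
With probability at least $1-2/N$, we have $\|G\|_F\le N^{3/2}$ and the following holds. Let $f_1,\dots,f_r,\tilde E$ be any complex polynomials in $\theta$ of degree less than $J$, and let $\tilde X=\sum_i f_i\xi_i$ with any $\xi_i\in\mathbb R^{n_2}$. Then fewer than $k$ indices $0<\ell<N/2$ satisfy
$$
|G(\zeta_\ell)\cdot\tilde X(\theta_\ell)-\tilde E(\theta_\ell)|<\tau\|\tilde X(\theta_\ell)\|. \tag{6}
$$

*Proof.* By Markov's inequality, $\|G\|_F\le N^{3/2}$ with probability at least $1-1/N$. In that event $\|G(\zeta_\ell)\|\le N^2$ for all $\ell$. We may assume $2k<N$. Fix a set $S$ of $k$ indices, and define
$$
a_\ell=\frac{\tilde X(\theta_\ell)}{\|\tilde X(\theta_\ell)\|},\qquad
b_\ell=\frac{\tilde E(\theta_\ell)}{\|\tilde X(\theta_\ell)\|},\qquad \ell\in S.
$$
We need only consider pairs $(\tilde X,\tilde E)$ for which these are defined and $|b_\ell|\le2N^2$, since other pairs cannot satisfy (6) on $S$ in the above event.

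Each of the at most $2N^2$ real coordinates of $(a_\ell,b_\ell)_{\ell\in S}$ has the form $p/\sqrt q$. Here $p$ and $q$ are polynomials of degrees at most $2$ and $4$ in the $D$ real parameters of the pair. Let $t$ range over the multiples of $\tau/N^3$ in $[0,2N^2]$. The signs of $p$ and of all $p^2-t^2q$ determine the coordinate to within $\tau/N^3$.

This involves at most $12N^7/\tau$ polynomials. By (R2), they have at most $(N^8/\tau)^D$ sign patterns. Choose one pair for each pattern that occurs, independently of $G$. If some pair satisfies (6) on $S$ and $\|G\|_F\le N^{3/2}$, its representative satisfies
$$
|G(\zeta_\ell)\cdot a_\ell-b_\ell|\le\tau+\big(N^2\sqrt{2n_2}+\sqrt2\big)\frac{\tau}{N^3}\le2\tau,\qquad\ell\in S. \tag{7}
$$

Fix a representative. The linear form $G\mapsto G(\zeta_\ell)\cdot a_\ell$ has coefficient vector $c_\ell=(\zeta_\ell^sa_\ell)_{0\le s<N}$. We have $c_\ell\cdot\overline{c_{\ell'}}=N\mathbf 1_{\ell=\ell'}$. Also $c_\ell\cdot c_{\ell'}=0$, because $0<\ell+\ell'<N$. Hence the real and imaginary parts of the $c_\ell$ are $2k$ orthogonal vectors of squared length $N/2$. By (R3), the probability of (7) is at most $(8\pi C_0^2\nu^2\tau^2/N)^k\le\tau^{2k}$.

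Finally, $2k-D\ge\delta k$. Summing over the sets $S$ and the representatives gives at most
$$
N^{k}(N^8/\tau)^D\tau^{2k}\le N^{17k}\tau^{\delta k}=N^{-k}.\qquad∎
$$

**Theorem 1 (Null Space).** There are absolute constants $c,C>0$ such that every piecewise Toeplitz operator with $\rho<1$ has a nonzero $Z\in\ker\mathcal A$ with
$$
\mathrm{tail}_r(Z)\le C\exp\!\big(-c\,r(1/\rho-1)\big)\,\|Z\|_* . \tag{8}
$$

*Proof.* If $M<rn_2$, the null space contains a nonzero element of $\mathcal P_r$, whose tail is zero. So assume $M\ge rn_2$, which gives $N\le2M$. We distinguish two cases.

**(1) $\rho\le10^{-4}$.** In this case we show that repeated filtering contracts the quotient by the null space in all but a few directions. Here $\Lambda\ge10^4r$. Set
$$
k=rn_2,\quad h=\Big\lceil\frac{200M}k\Big\rceil,\quad m=\Big\lceil\frac{n_1}2\Big\rceil,\quad L=\Big\lfloor\frac{n_1-m}{2h}\Big\rfloor-1 .
$$
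Then $\Lambda/201\le n_1/h\le\Lambda/200$ and $L\ge\Lambda/804-3>1$.

Let $\Pi_j$ be the orthogonal projection of $\mathcal P_{m+2hj}$ onto the orthogonal complement of $K_{m+2hj}$. For $0\le j<L$, put $F_j=\Pi_{j+1}u_\omega\Pi_j$, where $u_\omega$ acts by multiplication. Proposition 1 gives $F_j=\Pi_{j+1}u_\omega$. Therefore
$$
F:=F_{L-1}\cdots F_0=\Pi_Lu_\omega^L .
$$

For a matrix $Q$ of unit norm, the mean of $\|u_\omega Q\|_F^2$ over $\omega$ is at most $4/h$. Sum this over an orthonormal basis of the range of $\Pi_j$, which has at most $N$ elements. The squared Hilbert–Schmidt norm of $F_j$ thus has mean at most $4N/h\le k/25$.

Fix $\omega$ with $\sum_j\|F_j\|_{HS}^2\le Lk/25$. Horn's inequality (R4) and two applications of the arithmetic–geometric mean inequality give
$$
\sigma_k(F)^2\le\prod_{j<L}\Big(\prod_{i\le k}\sigma_i(F_j)^2\Big)^{1/k}
\le\prod_{j<L}\frac{\|F_j\|_{HS}^2}{k}\le25^{-L}.
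$$

Let $\Omega$ consist of the $m$th roots of unity whose angle is within $\pi/h$ of $\pm\omega$. There are at least $\lfloor m/h\rfloor\ge r$ of them. The space $\mathcal U$ of Proposition 2 has dimension $k$, so it contains a unit $P$ with $\|FP\|_F\le\sigma_k(F)\le5^{-L}$. Define
$$
X=u_\omega^{L+1}P,\qquad W=u_\omega FP,\qquad Z=X-W=u_\omega(I-\Pi_L)u_\omega^LP .
$$
Since $m+2h(L+1)\le n_1$, Proposition 1 gives $Z\in\ker\mathcal A$. Proposition 2 and (4) give $\operatorname{rank}X\le r$ and $\|X\|_*\ge2^{-1/2}(2/5)^{L+1}$.

Multiplication by $u_\omega$ is left multiplication by a convolution matrix $T$ with $\|T\|_F^2\le4n_1/h\le\Lambda/50$. Hence $\|W\|_*\le\|T\|_F\|FP\|_F\le\sqrt{\Lambda/50}\;5^{-L}$, and
$$
\frac{\|W\|_*}{\|X\|_*}\le\sqrt\Lambda\,2^{-L-1}\le4\sqrt\Lambda\,2^{-\Lambda/804}<\frac12 .
$$
So $Z\ne0$ and $\mathrm{tail}_r(Z)\le\|W\|_*\le8\sqrt\Lambda\,2^{-\Lambda/804}\|Z\|_*$. This implies (8).

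**(2) $\rho>10^{-4}$.** In this case we filter one short null vector at the frequency that maximizes its nuclear norm. Put $\varepsilon=1-\rho$. Since $r(1/\rho-1)\le10^4\varepsilon r$, a bound of the form $Ce^{-c\varepsilon r}$ suffices. By enlarging $C$, we may assume $\varepsilon r\ge70$. Set
$$
h=\lceil16n_1/r\rceil\le17n_1/r,\qquad L=\lfloor\varepsilon r/70\rfloor,\qquad q=2hL<\varepsilon n_1/2 .
$$
By Proposition 1, $\dim K_{n_1-q}\ge\varepsilon n_1n_2-q(n_2+1)>0$. Take a nonzero $P\in K_{n_1-q}$.

Let $\hat P$ have rows $n_1^{-1/2}P(e^{2\pi\mathrm i\ell/n_1})$, $0\le\ell<n_1$. This transform preserves singular values. For a function $f$ of the angle, $f\hat P$ means that row $\ell$ is multiplied by $f(2\pi\ell/n_1)$. Such a multiplication increases the nuclear norm by a factor of at most $\|f\|_\infty$. Put
$$
a_s=\max_\omega\|\psi_\omega^s\hat P\|_*>0 .
$$
Fix $\omega$ attaining $a_L$, and let $Z=u_\omega^LP$. Then $Z\in\ker\mathcal A$ and $\|Z\|_*=a_L$.

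At most $8n_1/h+2\le r$ rows have angle within $4\pi/h$ of $\pm\omega$. On the other rows, $\psi_\omega\le1/8$ by (4). Therefore
$$
\mathrm{tail}_r(Z)\le8^{1-L}a_1 . \tag{9}
$$

To compare $a_1$ with $a_L$, let $\omega_j=2\pi j/h$ for $0\le j<h$, and put $\Sigma=\sum_j\psi_{\omega_j}^{L+1}$. By (4), $\Sigma\ge(2/5)^{L+1}$ everywhere, and
$$
\phi(\theta-a)\phi(\theta-b)\le\min\{1,\,4\pi^2/(h|a-b|)^2\}.
$$
For any $a$, the right side sums over $b\in\{\omega_j\}$ to at most $2(1+\pi^2/6)<6$. So $\sum_j\|\psi_{a}\psi_{\omega_j}\|_\infty\le24$ for every $a$. The identity
$$
\psi_{a}\hat P=\sum_j\frac{\psi_{a}\psi_{\omega_j}}{\Sigma}\;\psi_{\omega_j}^L\hat P
$$
now gives $a_1\le24(5/2)^{L+1}a_L$. With (9), we obtain $\mathrm{tail}_r(Z)\le480(5/16)^L\|Z\|_*$, as required. ∎

**Theorem 2 (Nuclear Norm Threshold).** Let $M_*$ be the least $M$ for which some piecewise Toeplitz operator makes every $X$ of rank at most $r$ the unique minimizer of $\|X'\|_*$ subject to $\mathcal A(X')=\mathcal A(X)$. There is an absolute constant $C_1$ such that, for $28r\le n_1\le n_2$,
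$$
\frac r{r+C_1}\le\frac{M_*}{n_1n_2}\le1-\frac1{56r}.
$$
The lower bound holds for all $r\le n_1$.

*Proof.* **(1) Lower bound.** Suppose recovery holds and $\rho<1$. Take $Z$ from Theorem 1, and let $Z_r$ be its truncated singular value decomposition. The matrices $Z_r$ and $Z_r-Z$ have the same measurements, so $\mathrm{tail}_r(Z)>\|Z\|_*/2$. By (8), $r(1/\rho-1)\le C_1:=c^{-1}\log(2C)$.

**(2) A good null space.** Put $H=28r$, $m=\lfloor n_1/H\rfloor$ and $d=n_1-m$. Let $U_1,\dots,U_H$ be independent standard Gaussian $n_2\times n_2$ matrices, and set
$$
B(z)=\sum_{j=1}^{H-1}U_jz^{(j-1)m}+U_Hz^d .
$$
Almost surely $U_H$ is invertible and $\det B$, of degree $dn_2$, has simple roots. Indeed, these conditions are the nonvanishing of polynomials in the entries, and they hold for $B=z^dI-\operatorname{diag}(1,\dots,n_2)$.

Let $\sigma$ be the least singular value of the $Hn_2\times n_2$ matrix obtained by stacking the $U_j$. Let $\Gamma$ be the maximum of $\sum_ja_j\,(\xi\cdot U_jx)$ over unit vectors $a,\xi,x$. We have $1-stu\le(1-s)+(1-t)+(1-u)$ on $[-1,1]^3$. So the increments of this process are dominated by those of a sum of three independent Gaussian linear forms in $a$, $\xi$ and $x$. By (R5),
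$$
\mathbb E\,\Gamma\le\sqrt H+2\sqrt{n_2}\le3\sqrt{n_2},\qquad\mathbb E\,\sigma\ge(\sqrt H-1)\sqrt{n_2}.
$$
We can therefore fix $B$ with the properties above and with $3\sigma\ge(\sqrt H-1)\Gamma$.

Let $Q\in\mathcal P_m$ be nonzero, with rows $q_t$, and let $Z=BQ$. The exponents in $B$ are at least $m$ apart. So the rows of $Z$ are the vectors $U_jq_t$, together with zero rows. Hence $\|Z\|_F\ge\sigma\|Q\|_F$ and $\sigma_1(Z)\le\Gamma\|Q\|_F$, which gives
$$
\frac{\|Z\|_*}{\sigma_1(Z)}\ge\frac{\|Z\|_F^2}{\sigma_1(Z)^2}\ge\frac{(\sqrt{28r}-1)^2}9>2r .
$$
If $\operatorname{rank}X\le r$, Mirsky's inequality (R4) now yields
$$
\|X+Z\|_*\ge\|X\|_*+\|Z\|_*-2r\sigma_1(Z)>\|X\|_* .
$$

**(3) Realization.** It remains to find an operator (2) with null space $B\mathcal P_m$ and $M=dn_2$. This value of $M$ suffices because $m\ge n_1/(56r)$.

Since $\det B$ is squarefree, the Smith form of $B$ is $\operatorname{diag}(1,\dots,1,\det B)$, up to a scalar. Thus there is an $\mathbb R[z]$-linear map
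$$
\chi:\mathbb R[z]^{n_2}\to\mathbb R[z]/(\det B)
$$
with kernel $B\,\mathbb R[z]^{n_2}$. Represent residues by polynomials of degree less than $M$, and let $\lambda(X)$ be the coefficient of $z^{M-1}$ in $\chi(X)$. If $\chi(X)$ is nonzero of degree $s$, then $\lambda(z^{M-1-s}X)\ne0$. So $\lambda(z^jX)=0$ for all $0\le j<M$ exactly when $\chi(X)=0$.

Define $g_s$ by $g_s\cdot x=\lambda(z^{N-1-s}x)$ for $x\in\mathbb R^{n_2}$. Then (2) becomes $y_j=\lambda(z^{N-1-j}X)$. Its null space is $\mathcal P_{n_1}\cap B\,\mathbb R[z]^{n_2}$, which equals $B\mathcal P_m$ because $U_H$ is invertible. ∎

**Theorem 3 (Exact Exponent).** Consider a sequence of dimensions satisfying *Assumption 1*, namely $rn_1/M\to0$, $\rho\to0$, $\limsup w<1$ and $\Lambda/\log n_2\to\infty$.

(a) Uniformly over all piecewise Toeplitz operators,
$$
\log\kappa_r(\mathcal A)\ge(1-o(1))\,n_1\Phi(w).
$$

(b) For random generators satisfying Condition 1, the ratio $\log\kappa_r(\mathcal A)/(n_1\Phi(w))$ tends to $1$ in probability.

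In particular, if also $w\to0$, the optimal value of $\log\kappa_r$ is $(\pi/2+o(1))\,rn_1n_2/M$.

*Proof.* The assumptions give $n_1\to\infty$, $N\sim M$, $\log N=o(\Lambda)$ and $n_1\Phi(w)\asymp\Lambda$.

**(1) Lower bound.** We spend $rn_2$ degrees of freedom on cancelling a band of frequencies, and filter out the rest. Set
$$
b=\lfloor rn_2/2\rfloor,\quad\alpha=2\pi b/N,\quad m=\lceil\sqrt\rho\,n_1\rceil,\quad\beta=\pi r/m .
$$
Then $\alpha\sim\pi w$, $m=o(n_1)$ and $\beta\le\pi w\sqrt\rho=o(\alpha)$.

At least $r$ of the $m$th roots of unity have angle in $[-\beta,\beta]$. Apply Proposition 2 to them. By conjugate symmetry, the conditions $G(\zeta_\ell)\cdot P(\zeta_\ell)=0$ for $|\ell|<b$ are $2b-1<rn_2$ real linear equations. They have a unit solution $P\in\mathcal U$. The matrix $X=v_{n_1-m,\alpha}P$ has rank at most $r$, and
$$
\|X\|_F\ge n_1^{-1/2}\,T_{n_1-m}(x),\qquad x=\frac{\cos(\beta/2)}{\cos(\alpha/2)}.
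$$

Let $\gamma=\max_s\|g_s\|$, which we may assume is positive. At every frequency that was not cancelled, $\|X(\zeta_\ell)\|\le\|P(\zeta_\ell)\|\le\sqrt{n_1}$. So (3) and Parseval's identity give
$$
\|\mathcal A(X)\|^2\le n_1\|G\|_F^2\le n_1N\gamma^2 .
$$
Every $g_s$ occurs in (2), so some unit matrix with one nonzero row has a measurement equal to $\gamma$. Therefore
$$
\kappa_r(\mathcal A)\ge\frac{T_{n_1-m}(x)}{n_1\sqrt N}\ge\frac{\exp((n_1-m)\operatorname{arccosh}x)}{2n_1\sqrt N}.
$$
Here $x-1\sim\sec(\pi w/2)-1$. The function $\operatorname{arccosh}(1+t)$ is increasing, concave and zero at $t=0$. Hence $\operatorname{arccosh}x\sim\Phi(w)$, which proves (a).

**(2) Every matrix occupies a band.** Fix a small $\delta>0$ such that $w'=(1+2\delta)w$ stays away from $1$. Put
$$
\eta=\sqrt{rn_1/M},\quad\vartheta=w/\eta,\quad d=\lceil\sqrt\eta\,n_1\rceil,\quad\epsilon=\tfrac12e^{-(n_1+d)\Phi(w')} .
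$$
Then $\eta\to0$, $n_1\vartheta=\Lambda/\eta=\eta n_2$ and $\log(1/\epsilon)=\mathcal O(\Lambda)$.

Let $X\in\mathcal S_r$. The function $\|X(e^{\mathrm i\theta})\|^2$ is even and has mean $1$. Choose $\theta_0\in[0,\pi]$ and a unit $a\in\mathbb C^{n_2}$ with $|a\cdot X(e^{\mathrm i\theta_0})|\ge1$. Let $I=[0,\pi]\cap[\theta_0-\vartheta,\theta_0+\vartheta]$. We claim that
$$
\operatorname{meas}\{\theta\in I:\ \|X(e^{\mathrm i\theta})\|>\epsilon\}\ge\pi w'. \tag{10}
$$

Take $q(z)=v_{d,\vartheta}(ze^{-\mathrm i\theta_0})/v_{d,\vartheta}(1)$ if $\vartheta<\pi$, and $q=1$ otherwise. The polynomial $f=q\,(a\cdot X)$ has degree at most $n_1+d$. It satisfies $|f|\le\|X\|$ on the circle and $|f(e^{\mathrm i\theta_0})|\ge1$. For $|\theta-\theta_0|>\vartheta$, (5) gives
$$
|f(e^{\mathrm i\theta})|\le2\sqrt{n_1}\,e^{-d\vartheta/2}\le\epsilon
$$
eventually, because $d\vartheta\ge\Lambda/\sqrt\eta$.

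If $\{|f|>\epsilon\}$ had measure at most $2\pi w'$, the Remez inequality (R1) would give $\max|f|\le1/2$. So its measure is larger. The folding map $\theta\mapsto|\theta|$ at most halves the measure, preserves $\|X\|$, and does not increase the distance to $\theta_0$. This proves (10).

**(3) The band cannot be cancelled.** Put $J=\lceil e^2n_1\vartheta\rceil$. Then $J=o(n_2)$ and $J/\Lambda\to\infty$. Work in the event of Proposition 3, where now $k\sim(1+\delta)rn_2/2$. In that event $|y_j|\le N^{3/2}$ for all $j$, and so $\|\mathcal A(X)\|\le N^2$.

Collect the unobserved values in $E(z)=\sum_{j<n_1-1}y_jz^j$. In $X(e^{\mathrm i\theta})$ and $E(e^{\mathrm i\theta})$, replace each $e^{\mathrm it\theta}$ by its Taylor polynomial of degree $J-1$ at $\theta_0$. Since $\operatorname{rank}X\le r$, the resulting $\tilde X,\tilde E$ have the form required in Proposition 3. Each Taylor error on $I$ is at most $(n_1\vartheta)^J/J!\le e^{-J}$. Hence, on $I$,
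$$
\|X-\tilde X\|\le\sqrt N e^{-J}\le\epsilon/2,\qquad|E-\tilde E|\le N^{5/2}e^{-J}.
$$

By (10), the part of the interior of $I$ where $\|\tilde X\|>\epsilon/2$ has measure at least $\pi w'$. It consists of at most $2J$ open intervals, since $\|\tilde X\|^2$ is a polynomial of degree less than $2J$. So it contains at least
$$
Nw'/2-2J\ge(1+2\delta)rn_2/2-2J\ge k
$$
of the points $\theta_\ell$. At one of them (6) fails, and (3) gives
$$
\sqrt M\,\|\mathcal A(X)\|\ge|G(\zeta_\ell)\cdot X(\zeta_\ell)-E(\zeta_\ell)|
\ge\frac{\tau\epsilon}2-2N^{5/2}e^{-J}\ge\frac{\tau\epsilon}4 .
$$

These estimates are uniform in $X\in\mathcal S_r$. With probability at least $1-2/N$, therefore,
$$
\log\kappa_r\le\log\frac{4N^{5/2}}{\tau\epsilon}=(1+o(1))\,n_1\Phi(w').
$$
By (5), $\Phi(w')\le(1+\mathcal O(\delta))\Phi(w)$. Since $\delta$ is arbitrary, this and (a) prove (b). ∎

**Remark:** 1) Theorem 1 restricts every decoder. Suppose a map $\Delta$ satisfies $\|X-\Delta(\mathcal A(X))\|_*\le K\,\mathrm{tail}_r(X)$ for all $X$. Taking $X=0$ and then $X=Z$, as in [14], gives $K\ge C^{-1}e^{cr(1/\rho-1)}$. No preconditioning or nonconvex method avoids this bound.

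2) The exponent in Theorem 1 has the right order under Assumption 1. For $Z\in\ker\mathcal A$, we have $\mathcal A(Z_r)=\mathcal A(Z_r-Z)$. Expanding the right side into rank one terms gives $\|Z_r\|_F\le\kappa_r\,\mathrm{tail}_r(Z)$. So $\mathrm{tail}_r(Z)\ge\|Z\|_*/(1+\sqrt r\,\kappa_r)$, and Theorem 3(b) applies. In particular, $c$ cannot exceed $\pi/2$.

3) The operator in Theorem 2 is specially designed. We do not claim that independent Toeplitz entries attain that threshold.

## IV. Examples

*The regime of [1].* Take $n_2=n_1^2$ and $M\asymp r^2(n_1+n_2)\log(n_1n_2)$, with $r^2\log n_1=o(n_1)$. Assumption 1 holds, and the best possible condition number is
$$
\exp\Big(\Theta\Big(\frac{n_1}{r\log n_1}\Big)\Big).
$$
For large $n_1$, Theorem 2 shows that every such operator has a rank one matrix that nuclear norm minimization fails to recover. This does not conflict with uniqueness, or with the experiments of [1] on random low rank matrices, because the bad matrices above are narrowband.

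*Constant oversampling.* Take $n_2=n_1^2$, $r=o(n_1)$ and $M=2rn_2$. Then $w=1/2$, and the optimal condition number is $(1+\sqrt2)^{(1+o(1))n_1}$.

## V. Conclusion

For worst-case recovery, the piecewise Toeplitz structure costs much more than a factor $r$. When $28r\le n_1\le n_2$, uniform nuclear norm recovery can save a fraction of the measurements of order $1/r$, and no more. Under Assumption 1, the optimal value of $\log\kappa_r$ is $(1+o(1))\,n_1\Phi(rn_2/M)$, and no design improves on Gaussian entries to leading order. The constants $c$ and $C_1$ in our proofs are crude, and their best values remain open.

## VI. Appendix

*Condition 1 (Generator).* The entries of $g_0,\dots,g_{N-1}$ are independent. After a common rescaling, which does not change $\kappa_r$, each has second moment at most $1$ and a density bounded by a fixed constant $\nu$. This includes Gaussian entries and fixed truncated Gaussian laws, as in the experiments of [1]. It excludes discrete laws.

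*Assumption 1 (Dimensions).* The parameters $r\le n_1\le n_2$ and $M$ vary so that
$$
\frac{rn_1}M\to0,\qquad\frac M{n_1n_2}\to0,\qquad\limsup\frac{rn_2}M<1,\qquad\frac{rn_1n_2}{M\log n_2}\to\infty .
$$

*Quoted results.*

**(R1)** [11, Thm. 1.2] Let $f$ be a complex polynomial of degree at most $n$, with $|f|\le1$ on the unit circle outside a set of length at most $s\in(0,2\pi)$. Then $|f|\le T_n(\sec(s/4))$ on the whole circle.

**(R2)** [16, Thm. 6.2.1] For $s\ge D\ge2$, any $s$ real polynomials of degree at most $d$ in $D$ variables realize at most $(50ds/D)^D$ sign patterns in $\{-1,0,1\}^s$.

**(R3)** [17, Thm. 1.1] Suppose a random vector has independent coordinates with densities at most $\nu$. Its orthogonal projection onto any $d$-dimensional subspace has density at most $(C_0\nu)^d$, where $C_0$ is absolute.

**(R4)** [18, Ch. 3] Horn's inequality is $\prod_{i\le k}\sigma_i(AB)\le\prod_{i\le k}\sigma_i(A)\sigma_i(B)$. Mirsky's inequality is $\|A-B\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(B)|$.

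**(R5)** [19, Ch. 7] If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X_t\le\mathbb E\sup Y_t$. The least singular value of an $a\times b$ standard Gaussian matrix, $a\ge b$, has mean at least $\sqrt a-\sqrt b$.

## References

[1] K. Li, C. R. Rojas, S. Chatterjee and H. Hjalmarsson, "Piecewise Toeplitz matrices-based sensing for rank minimization," arXiv:1406.0187.

[2] B. Recht, M. Fazel and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Review*, 2010.

[3] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, 2011.

[4] A. Ahmed, B. Recht and J. Romberg, "Blind deconvolution using convex programming," arXiv:1211.5608.

[5] A. Ahmed and J. Romberg, "Compressive multiplexing of correlated signals," arXiv:1308.5146.

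[6] Y. Li, K. Lee and Y. Bresler, "Identifiability and stability in blind deconvolution under minimal assumptions," arXiv:1507.01308.

[7] F. Krahmer and D. Stöger, "On the convex geometry of blind deconvolution and matrix completion," arXiv:1902.11156.

[8] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," *Proc. STOC*, 2015.

[9] A. H. Barnett, "How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?" arXiv:2004.09643.

[10] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case," *Bell Syst. Tech. J.*, 1978.

[11] S. Tikhonov and P. Yuditskii, "Sharp Remez inequality," *Constr. Approx.*, 2020; arXiv:1809.09726.

[12] G. Heinig and K. Rost, *Algebraic Methods for Toeplitz-like Matrices and Operators*, Birkhäuser, 1984.

[13] B. Recht, W. Xu and B. Hassibi, "Null space conditions and thresholds for rank minimization," *Math. Program.*, 2011.

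[14] A. Cohen, W. Dahmen and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, 2009.

[15] P. Hayden, D. Leung, P. W. Shor and A. Winter, "Randomizing quantum states: constructions and applications," *Commun. Math. Phys.*, 2004.

[16] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[17] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.

[18] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
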